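# Uniform Estimation of the Characteristic Function of a Distribution without Singular Component: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lebedeva and Ushakov proposed an estimator of the characteristic function that is strongly consistent, uniformly on the real line, if the distribution has no singular component and the bandwidth satisfies $h_n\to0$ and $n^{-1}\log h_n\to0$. We give a short self-contained proof based on a three-term identity for the error. For absolutely continuous distributions we also prove directly that both bandwidth conditions are necessary, the second by a deterministic pigeonhole argument.

*Key words:* Empirical characteristic function, uniform consistency, mixed distributions

## 1. Introduction

Consider independent real observations $X_1,X_2,\dots$ with a common distribution function $F$ and characteristic function $f$, and put $f_n(t)=n^{-1}\sum_{k=1}^n e^{itX_k}$. For discrete $F$, Feuerverger and Mureika (1977) showed that, almost surely, $f_n\to f$ uniformly on the line. For arbitrary $F$, Csörgő and Totik (1983) obtained almost sure uniform convergence on $[-T_n,T_n]$ whenever $n^{-1}\log T_n\to0$. They also showed that this growth condition is sharp when $f$ vanishes at infinity.

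Lebedeva and Ushakov (2007) reached the whole line by smoothing. Their Theorem 1 determines the admissible bandwidths for absolutely continuous $F$. Their Theorem 2 covers, with the same bandwidths, every $F$ without singular component, by smoothing only the observations whose value occurs once in the sample. Their proofs quote all three results above. For mixtures they also attach to each observation a latent label, discrete or continuous, prove that ties recover the labels, and bound the error by five terms. One of these bounds needs repair (see the remark in Section 3).

Later bounds for $f_n-f$, such as those of Neumann and Reiß (2009) and Sriperumbudur and Szabó (2015), use moment assumptions, which are not made here. Saha and Ramdas (2025) separate repeated from single observations in density estimation, under the more restrictive bandwidth conditions $h_n\to0$, $nh_n\to\infty$. We know of no other proof of the theorem on mixtures.

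In this note we prove both theorems of Lebedeva and Ushakov under their original assumptions. The main simplification is to regard their estimator as the smoothed empirical characteristic function of the *whole* sample, plus a correction at the repeated values. One concentration estimate then serves for every $F$, and the correction is handled by summing over the atoms. No labels are needed, nor any limit theorem for the continuous part of the sample. For necessity, the converse theorem of Csörgő and Totik is replaced by the elementary inequality (6), which holds for every sample.

The devices themselves are classical. The grid with an exponential inequality, and the use of Dirichlet's box principle for the converse, go back, as we recall their proofs, to Csörgő and Totik. The double counting in (6) is of the kind used for the Plotkin bound in coding theory, and the summation over atoms is the argument of Scheffé (1947).

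No theorem on empirical characteristic functions is assumed. The proofs use the strong law of large numbers, dominated convergence, the Borel–Cantelli and Riemann–Lebesgue lemmas, and the inequality of Hoeffding (1963): the mean $\bar Y$ of $n$ independent variables with values in $[-1,1]$ satisfies $P(|\bar Y-E\bar Y|\ge u)\le2e^{-nu^2/2}$ for $u>0$.

## 2. Absolutely continuous distributions

Throughout, $\varphi$ is the characteristic function of a fixed absolutely continuous distribution, so it vanishes at infinity. Given positive numbers $h_1,h_2,\dots$, write $\varphi_n(t)=\varphi(h_nt)$. Let $\|g\|=\sup_{t\in\mathbb R}|g(t)|$.

**Theorem 1.** *Suppose that $F$ is absolutely continuous. For the convergence*

$$\|\varphi_nf_n-f\|\xrightarrow{a.s.}0,\qquad n\to\infty, \tag{1}$$

*it is necessary and sufficient that*

$$h_n\to0 \tag{2}$$

*and*

$$n^{-1}\log h_n\to0. \tag{3}$$

**Proof. Sufficiency.** We first show that (3) implies, for an *arbitrary* $F$,

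$$\|\varphi_n(f_n-f)\|\xrightarrow{a.s.}0. \tag{4}$$

Fix $\varepsilon>0$. Choose $M>0$ so that $|\varphi(u)|\le\varepsilon$ for $|u|>M$. By dominated convergence, choose $\delta>0$ so that $w(x)=\min(2,\delta|x|)$ satisfies $Ew(X_1)<\varepsilon$. Let $G_n$ be the set of integer multiples of $\delta$ in $[-M/h_n,M/h_n]$. By (3) it has $e^{o(n)}$ points. Hoeffding's inequality, applied to real and imaginary parts, gives the summable bound

$$P\Big(\max_{s\in G_n}|f_n(s)-f(s)|>\varepsilon\Big)\le4|G_n|e^{-n\varepsilon^2/4}.$$

By the Borel–Cantelli lemma and the strong law, almost surely both this maximum and $n^{-1}\sum_{k=1}^n w(X_k)$ are at most $\varepsilon$ for all large $n$.

If $|t|\le M/h_n$, take $s\in G_n$ with $|t-s|\le\delta$. Then $|e^{itx}-e^{isx}|\le w(x)$, so for these $n$

$$|f_n(t)-f(t)|\le\frac1n\sum_{k=1}^nw(X_k)+|f_n(s)-f(s)|+Ew(X_1)\le3\varepsilon .$$

If $|t|>M/h_n$, then $|\varphi_n(t)|\,|f_n(t)-f(t)|\le2\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (4).

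Next, if $|g|\le1$ and $g$ vanishes at infinity, then (2) gives

$$\|(1-\varphi_n)g\|\le\sup_{|u|\le\sqrt{h_n}}|1-\varphi(u)|+2\sup_{|t|>1/\sqrt{h_n}}|g(t)|\to0. \tag{5}$$

Now (1) follows from (4) and from (5) with $g=f$.

**Necessity.** Assume (1), and take $t_0>0$ with $f(t_0)\ne0$. Both $f_n(t_0)$ and $\varphi(h_nt_0)f_n(t_0)$ tend almost surely to $f(t_0)$, so $\varphi(h_nt_0)\to1$. The function $\varphi$ is continuous and vanishes at infinity. It equals $1$ only at the origin, since its distribution is not carried by a lattice. This forces (2).

Suppose that (3) fails. In view of (2), there is $\gamma\in(0,1)$ such that $h_n\le5^{-\gamma n}$ along a subsequence. Take $n$ in this subsequence, put $m=\lfloor\gamma n\rfloor$, and fix any realization of the sample.

Cut the unit circle into four half-open quarters. Classify the $n4^m$ numbers $s=n,2n,\dots,n^24^m$ according to the quarters containing $e^{isX_1},\dots,e^{isX_m}$. There are at most $4^m$ classes, so one of them contains a set $S$ of $n$ numbers. An average of points of one quarter has modulus at least $1/\sqrt2$, as is seen by projecting on its bisector. Therefore

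$$\frac m{2n}\le\frac1n\sum_{k=1}^n\Big|\frac1n\sum_{s\in S}e^{isX_k}\Big|^2=\frac1{n^2}\sum_{s,s'\in S}f_n(s-s')\le\frac1n+\max_{n\le t\le n^24^m}|f_n(t)|. \tag{6}$$

In the last step we separated the $n$ terms with $s=s'$ and used $|f_n(-t)|=|f_n(t)|$.

Let $t_n$ attain the maximum in (6). Along the subsequence, $t_n\to\infty$ and $h_nt_n\le n^2(4/5)^{\gamma n}\to0$. Hence $f(t_n)\to0$ and $\varphi_n(t_n)\to1$, whereas $\liminf|f_n(t_n)|\ge\gamma/2$. Thus $\limsup\|\varphi_nf_n-f\|\ge\gamma/2$ for every realization, contrary to (1). ■

## 3. Mixtures

We now allow $F$ to have atoms, possibly infinitely many. For $k\le n$, let $N_{kn}=1$ if the value $X_k$ occurs at least twice among $X_1,\dots,X_n$, and let $N_{kn}=0$ otherwise. The estimator of Lebedeva and Ushakov is

$$\hat f_n(t)=\frac1n\sum_{k=1}^n\big[N_{kn}+(1-N_{kn})\varphi_n(t)\big]e^{itX_k}.$$

Each realization is an average of characteristic functions, and hence is a characteristic function. From Section 2 we shall need only (4) and (5).

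**Theorem 2.** *Let $F$ have no singular component in its Lebesgue decomposition, and let $h_n$ satisfy (2) and (3). Then*

$$\|\hat f_n-f\|\xrightarrow{a.s.}0,\qquad n\to\infty .$$

**Proof.** Put $p(x)=P(X_1=x)$, and let $A=\{x:p(x)>0\}$, an at most countable set. Let $p_n(x)$ be the relative frequency of $x$ among $X_1,\dots,X_n$ if $x$ occurs at least twice, and zero otherwise. Define

$$d(t)=\sum_xp(x)e^{itx},\qquad d_n(t)=\sum_xp_n(x)e^{itx},\qquad g=f-d.$$

Then $\hat f_n=d_n+\varphi_n(f_n-d_n)$, which gives the identity

$$\hat f_n-f=\varphi_n(f_n-f)-(1-\varphi_n)g+(1-\varphi_n)(d_n-d). \tag{7}$$

The first term tends to zero uniformly, almost surely, by (4). The second does so by (5), because $g$ is the Fourier transform of the absolutely continuous part of $F$. The third is bounded in modulus by $2\sum_x|p_n(x)-p(x)|$.

By independence, $P(X_j=X_k\notin A)=E\big[p(X_k)I_{(X_k\notin A)}\big]=0$ for $j\ne k$. So, almost surely, every $p_n$ vanishes outside $A$. Using $|a-b|=2(b-a)^++a-b$, we get

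$$\sum_x|p_n(x)-p(x)|\le2\sum_{x\in A}\big(p(x)-p_n(x)\big)^++\Big[\frac1n\sum_{k=1}^nI_{(X_k\in A)}-P(X_1\in A)\Big].$$

By the strong law, almost surely the bracket tends to zero and the relative frequency of every $x\in A$ tends to $p(x)>0$. In particular each such $x$ is eventually repeated, so $p_n(x)\to p(x)$. Since $(p-p_n)^+\le p$, the sum over $A$ tends to zero by dominated convergence. ■

**Remark.** The last display in the original proof of Theorem 2 contains the term $\big|n^{-1}\sum_k(\nu_k-\alpha)e^{itZ_k}\big|$, which is asserted to tend to zero uniformly. There $\alpha$ is the mass of the discrete component, the labels $\nu_k$ are Bernoulli variables with mean $\alpha$, and the $Z_k$ are a sample from the absolutely continuous component. The $Z_k$ are almost surely linearly independent over the rationals, so by Kronecker's theorem the curve $(e^{itZ_1},\dots,e^{itZ_n})$ is dense in the torus. The supremum of the term over $t$ is therefore $n^{-1}\sum_k|\nu_k-\alpha|$, which tends to $2\alpha(1-\alpha)$. For $0<\alpha<1$ that argument must keep the factor $\varphi_n(t)$, dropped at this step, and supply a weighted version of (4). No such term arises in (7).

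## References

Csörgő, S. and Totik, V., 1983. On how long interval is the empirical characteristic function uniformly consistent? Acta Sci. Math. (Szeged), 45, 141–149.

Feuerverger, A. and Mureika, R.A., 1977. The empirical characteristic function and its applications. Ann. Statist., 5, 88–97.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 58, 13–30.

Lebedeva, T. and Ushakov, N., 2007. Uniformly consistent estimators of the characteristic function. Preprint Statistics No. 7/2007, Norwegian University of Science and Technology, Trondheim.

Neumann, M.H. and Reiß, M., 2009. Nonparametric estimation for Lévy processes from low-frequency observations. Bernoulli, 15, 223–248.

Saha, A. and Ramdas, A., 2025. Density estimation with atoms, and functional estimation for mixed discrete-continuous data. arXiv:2508.01706.

Scheffé, H., 1947. A useful convergence theorem for probability distributions. Ann. Math. Statist., 18, 434–438.

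Sriperumbudur, B.K. and Szabó, Z., 2015. Optimal rates for random Fourier features. arXiv:1506.02155.
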